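# Zero Entropy Is the Limit of Blind Trajectory Recovery in Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind radio map construction infers location labels from the power measurements themselves. Xing and Chen showed that, for constant velocity among Poisson-distributed base stations (BSs), the Cramér–Rao lower bound (CRLB) vanishes at every signal-to-noise ratio (SNR) and BS density. This paper determines how far constant velocity can be relaxed. We assume independent Gaussian noise and a stationary ergodic velocity, with steps shorter than half the coverage radius and a path that escapes to infinity. Recovery means that the time-averaged, truncated localization error tends to zero. If each BS has an unknown log-distance path loss, recovery is possible at every SNR and density if and only if the velocity has zero entropy. One estimator achieves this without knowing the mobility model. If the path loss laws are unknown decreasing functions with local exponents in a fixed positive interval, and the coverage boundaries are uncertain, the criterion has exactly one exception: motion along a straight line. Finally, for exact coverage discs and density $\kappa\to0$, the supremum of the recoverable entropies is $(2+o(1))A\kappa\ln(1/\kappa)$, where $A$ is the area that a coverage disc sweeps in one slot at top speed.

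**Index Terms**—Radio map, trajectory recovery, Poisson network, entropy, universal estimation.

## I. Introduction

A radio map associates locations with channel statistics, and the location labels are the expensive part of its training data. Blind construction avoids this cost by estimating the user's trajectory from the channel measurements [1]–[3]. One measurement gives only a rough position, so accuracy has to come from regularity in the motion.

The available guarantees require a very regular motion. The work [1] considered a path $x+tv$ in a Poisson network and showed that the CRLBs of $x$ and $v$ decay as $O(1/T)$ and $O(1/T^3)$ over $T$ slots. These bounds hold the propagation parameters fixed and do not exhibit an estimator. The work [2] obtained an analogue for angle measurements, and noted the difficulty of treating arbitrary stochastic mobility. The recent work [4] analyzed curved paths, but with a known map and a path known up to translation.

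This paper addresses two questions: *(i) Exactly which mobility models can be recovered blindly at every SNR and density?* and *(ii) How much randomness can a network of a given small density resolve?*

Related questions have been studied for a signal observed directly in noise. Perfect filtering goes back to Furstenberg [5] and was developed in [6], [7]. The closest result is that of McGoff and Nobel [8], who proved that least-squares fitting of a compact zero-entropy family of dynamical models is consistent. The principle that zero entropy overcomes any noise level comes from this literature. Those results do not cover the present problem, for three reasons. The user keeps meeting new BSs, so the number of unknown propagation laws grows with $T$. Each BS is heard only finitely often, so none of these laws can be learned. Finally, denoising the powers need not determine the positions, as Theorem 2 shows. Other related work includes the sensing capacity of a network observing a static field [9], and localization from distance comparisons [10], [11].

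The contributions are as follows. The first three concern *regular* mobility, which is stationary, ergodic, transient and of bounded speed (Section II-B).

- Under unknown log-distance path loss, we prove that zero entropy is necessary and sufficient for recovery at every SNR and density.
- Under unknown monotone path loss and uncertain coverage boundaries, we prove that straight paths are the only zero-entropy paths that cannot be recovered. Rectilinear motion, the best case in the parametric model of [1], thus becomes the exceptional one.
- For each of the two path loss classes, we construct one estimator that recovers all these mobility models. Besides the measurements, it uses only the BS locations and an upper bound on the noise variance.
- We bound the entropy that any estimator can resolve, assuming only a stationary ergodic velocity of finite mean speed. This rules out vanishing error for every nondegenerate Gauss–Markov model. For exact coverage discs, a construction shows that the bound is asymptotically sharp in sparse networks, including its constant.

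Section II gives the model and Section III the limits. Section IV constructs the estimator, Section V gives examples, and Section VI concludes.

## II. System Model

The BS locations $\Phi=\{o_q\}$ are known and form a Poisson point process of density $\kappa$ in $\mathbb R^2$. With antenna height $r_0>0$, the propagation distance is
$$d(x,o)=\sqrt{\|x-o\|^2+r_0^2}.$$
We write $B(o,R)$ for a closed disc. The unit of length is fixed throughout, and entropy is measured in nats.

### A. Propagation and Measurement Models

Fix $0<R\le R'<\infty$. BS $q$ has a coverage region $\mathcal C_q$ with
$$B(o_q,R)\subseteq\mathcal C_q\subseteq B(o_q,R').$$
In slot $t$, the user is at $x_t$. The network observes $\mathcal Q_t=\{q:x_t\in\mathcal C_q\}$ and
$$y_{q,t}=f_q(d(x_t,o_q))+\xi_{q,t},\qquad q\in\mathcal Q_t.\tag{1}$$
Given $\Phi$ and the trajectory, the variables $\xi_{q,t}\sim\mathcal N(0,\sigma_q^2)$ are independent. Their levels satisfy $\sigma_q\le\sigma$ for a known $\sigma>0$.

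Fix $0<\alpha_-<\alpha_+$. We consider two classes of path loss laws.

*1) Log-distance laws:* $f_q(d)=\beta_q-\alpha_q\ln d$, where $\beta_q\in\mathbb R$ and $\alpha_q\in[\alpha_-,\alpha_+]$.

*2) Monotone laws:* $f_q$ is any function satisfying
$$\alpha_-\ln\frac{d'}d\le f_q(d)-f_q(d')\le\alpha_+\ln\frac{d'}d,\qquad r_0\le d\le d'.\tag{2}$$

An *environment* is an unknown assignment of $(\mathcal C_q,f_q,\sigma_q)$ to the BSs, which may depend measurably on $\Phi$. Log-distance laws with $R'=R$ give the single-antenna Poisson model of [1, Sec. III-C], with the antenna height included in the distance.

### B. Mobility Model

A *mobility model* is a stationary ergodic process $(v_t)_{t\in\mathbb Z}$ in $\mathbb R^2$, independent of $\Phi$, with $\mathbb E\|v_1\|<\infty$. The trajectory satisfies $x_t-x_{t-1}=v_t$, and $x_0$ is deterministic and unknown.

Fix $0<V<R/2$. The model is *regular* if, almost surely, $\|v_t\|\le V$ and $\|x_t\|\to\infty$ as $|t|\to\infty$. By the ergodic theorem, the second condition holds whenever $\mathbb Ev_1\ne0$. The model is *straight* if all positions almost surely lie on one line.

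The *entropy* of the model is its Kolmogorov–Sinai entropy
$$h=\sup_\psi\lim_{N\to\infty}\frac1N H(\psi(v_1),\dots,\psi(v_N)),\tag{3}$$
where $\psi$ ranges over Borel functions with finitely many values.

### C. A Recovery Formulation

An estimator maps $\Phi$ and the observations in slots $1,\dots,T$ to positions $\hat x_1,\dots,\hat x_T$. Its error is
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\min\{1,\|\hat x_t-x_t\|\}.\tag{4}$$
Thus $\mathcal E_T\to0$ means that all but a vanishing fraction of the location labels meet any prescribed accuracy.

A mobility model is *recoverable at* $(\kappa,\sigma)$ if some sequence of estimators has $\mathcal E_T\to0$ for every $x_0$ and every environment in the class considered. These estimators may depend on the mobility model and on all the constants above.

## III. Fundamental Limits

### A. Recovery at Every SNR and Density

We begin with the path loss model of [1].

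**Theorem 1.** *For a regular mobility model under log-distance laws, the following are equivalent:*

1. *$h=0$.*
2. *The model is recoverable at every $(\kappa,\sigma)$.*
3. *For some $\sigma>0$, the model is recoverable at every $\kappa>0$.*

*Proof.* See Appendix A. ∎

A zero-entropy trajectory need not have a finite-dimensional description, and it may turn or stop at irregular times. It is enough that, at each fixed accuracy, $T$ slots can be described with $o(T)$ bits.

The next result removes the parametric form of the path loss.

**Theorem 2.** *Let $R'>R$. Under monotone laws, a regular mobility model is recoverable at every $(\kappa,\sigma)$ if and only if $h=0$ and the model is not straight. A straight regular model is not recoverable at any $(\kappa,\sigma)$.*

*Proof.* See Appendix A. ∎

The reason is geometric. Comparing the mean powers of one BS in two slots tells on which side of the perpendicular bisector of the two positions that BS lies. A straight path can be shifted sideways without moving any bisector. In contrast, the bisectors of four points that lie on no common line or circle determine those points.

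The assumption $R'>R$ is used only to show that straight paths fail. Exact knowledge of the coverage boundaries would supply noiseless distance information.

### B. Recovery at a Given Density

Let $A(s)$ be the area of $B(x,R)\setminus B(x',R)$ when $\|x-x'\|=s$. This function is continuous and nondecreasing, and $A(s)\approx2Rs$ for $s\ll R$. Put $\bar A=\mathbb EA(\|v_1\|)$ and $\ln^+=\max\{\ln,0\}$.

**Theorem 3.** *Consider any mobility model, regular or not, with $\mathbb E\|v_1\|\le v_{\rm av}$. Let $\mathcal C_q=B(o_q,R)$, $f_q(d)=-\alpha_-\ln d$ and $\sigma_q=\sigma$. Reveal this environment and $x_0$ to the estimator. If $\liminf_T\mathcal E_T=0$, then*
$$h\le2\bar A\kappa\ln^+(1/\kappa)+C\kappa(1+\kappa),\tag{5}$$
*where $C$ depends only on $R,r_0,\alpha_-,\sigma$ and $v_{\rm av}$.*

*Proof.* See Appendix B. ∎

The leading term cannot be improved.

**Theorem 4.** *Let $R'=R$, and fix $\sigma$, $V$ and either class of laws. Let $h^*(\kappa)$ be the supremum of $h$ over the regular mobility models that are recoverable at $(\kappa,\sigma)$. Then*
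$$\lim_{\kappa\to0}\frac{h^*(\kappa)}{\kappa\ln(1/\kappa)}=2A(V).$$

*Proof.* See Appendix C. ∎

At top speed, the user enters $\kappa A(V)$ coverage discs per slot on average. Between two entries it can reach a region whose area is of order $\kappa^{-2}$, so each entry can convey about $2\ln(1/\kappa)$ nats. The power values contribute only $O(\kappa)$ nats per slot, which explains why the limit does not depend on the SNR.

Theorem 4 also shows that "every $\kappa$" in Theorem 1 cannot be replaced by a single density.

## IV. Algorithm Design

We score candidate trajectories without estimating any propagation parameter, and penalize their description length. The penalty follows the minimum complexity principle [13]. The pairwise form of the score is a local version of the rank estimator of Cavanagh and Sherman [12].

### A. A Score Free of Propagation Parameters

Take $k=3$ for log-distance laws and $k=2$ for monotone laws. Throughout, $I$ denotes a set of $k$ slots, with
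$$w_I=2^{-(\max I-\min I)},\qquad\mathcal Q_I=\bigcap_{t\in I}\mathcal Q_t.$$
Summing geometric series gives
$$\sum_{I:\min I=t}w_I\le1,\qquad\sum_{I\ni t}w_I\le3.\tag{6}$$

For a candidate $z=(z_t)$, let $\lambda_I(z,o)$ be the vector $(-\ln d(z_t,o))_{t\in I}$ with its mean subtracted from each entry. Put $u_I=\lambda_I/\|\lambda_I\|$, with $u_I=0$ if $\lambda_I=0$. Writing $y_{q,I}=(y_{q,t})_{t\in I}$, define
$$S(z)=\sum_{I\subseteq[1,T]}w_I\sum_{q\in\mathcal Q_I}\langle y_{q,I},u_I(z,o_q)\rangle.\tag{7}$$

After centering, the noiseless part of $y_{q,I}$ equals $\alpha_{q,I}\lambda_I(x,o_q)$ for some $\alpha_{q,I}\in[\alpha_-,\alpha_+]$. This is immediate for log-distance laws, and for $k=2$ it is condition (2). Hence
$$S(z)=S_0-D(z)+\Xi(z),\tag{8}$$
where $S_0$ does not depend on $z$, $\Xi(z)$ is (7) with $\xi$ in place of $y$, and
$$D(z)=\sum_{I\subseteq[1,T]}w_I\sum_{q\in\mathcal Q_I}\alpha_{q,I}\,g_I(z,o_q),$$
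$$g_I(z,o)=\|\lambda_I(x,o)\|-\langle\lambda_I(x,o),u_I(z,o)\rangle\ge0.$$

The true path therefore maximizes the noiseless score. To see when other paths are separated from it, let $O_I=\bigcap_{t\in I}B(x_t,R)$. For an interval $J$ of slots, put
$$G_z^J(o)=\sum_{I\subseteq J}w_I\,g_I(z,o)\,\mathbf 1\{o\in O_I\}.$$

**Proposition 1 (Rigidity).** *Let $x_0,x_1,\dots$ be an unbounded sequence with steps at most $V$. If $k=2$, assume that it is not contained in a line. Then, for all sufficiently large $W$ and all $\varepsilon>0$,*
$$\inf_{z:\,\|z_0-x_0\|\ge\varepsilon}\int\min\{1,G_z^{[0,W]}(o)\}\,do>0.\tag{9}$$

*Proof.* See Appendix D. ∎

### B. A Penalty Free of Mobility Parameters

A *block model* consists of integers $m,N\ge1$, a point $z_0\in m^{-1}\mathbb Z^2$, and a finitely supported rational probability distribution $P$ on $(\mathbb Z^2)^N$. It generates a path from $z_0$ whose increments, multiplied by $m$, form independent blocks with law $P$.

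There are countably many block models; fix an enumeration. Let $P_j(z)$ be the probability that model $j$ generates $z=(z_1,\dots,z_T)$, and define
$$L(z)=-\ln\sum_{j\le T}2^{-j}P_j(z).$$
The set $\mathcal Z_T=\{z:L(z)<\infty\}$ is finite, and
$$\sum_{z\in\mathcal Z_T}e^{-L(z)}\le1.\tag{10}$$

With $M=\sum_{t=1}^T|\mathcal Q_t|$, the estimator is
$$\hat x\in\arg\max_{z\in\mathcal Z_T}\{S(z)-2\rho(z)\},\qquad\rho(z)=3\sigma\sqrt{2(M+T)(L(z)+\ln T)}.\tag{11}$$

**Proposition 2 (Universal recovery).** *Let the mobility model be regular with $h=0$. Estimator (11) has $\mathcal E_T\to0$ for every $\kappa$, $\sigma$, $x_0$ and environment in each of the following cases:*

1. *The laws are log-distance and $k=3$.*
2. *The laws are monotone, $k=2$, and the model is not straight.*

*Proof.* See Appendix E. ∎

The first case also covers the multi-beam model of [1], provided that all beams of a connected BS are reported and their patterns sum to a constant, as assumed in [1, Prop. 1]. The average over the beams then has the form (1).

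## V. Examples

*1) Quasi-periodic motion.* Let $v_t=F(\omega+t\vartheta)$ be driven by an ergodic torus rotation, where $F$ is Borel, $\|F\|\le V$ and $\int F\ne0$. The model is regular and $h=0$. Under log-distance laws, it is recovered without knowledge of $F$, $\vartheta$ or the dimension of the torus. A constant $F$ is the case analyzed in [1].

*2) An aperiodic street route.* Let the user step east or north according to the stationary Thue–Morse process. This model is regular, has zero entropy and is not straight. It is therefore recoverable even under monotone laws with $R'>R$, where constant velocity is not.

*3) Rare random turns.* Let the steps be independent, north with probability $p\in(0,1)$ and east otherwise. Then $h>0$. However small $p$ is, (5) rules out recovery in all sufficiently sparse networks.

*4) Gauss–Markov motion.* The algorithm of [1] uses a Gaussian autoregressive velocity with correlation $\gamma<1$ and positive innovation variance. For its stationary version, the limit in (3) is at least $H(\psi(v_1)\mid v_0)$. This is unbounded over $\psi$, because the conditional law has no atoms. Thus $h=\infty$, and Theorem 3 gives a positive error floor at every density and finite SNR, even with known propagation.

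## VI. Conclusion

For regular mobility and log-distance path loss, blind recovery at every SNR and density extends from constant velocity to exactly the zero-entropy models. Under monotone path loss with uncertain coverage boundaries, only the straight models are lost. For exact coverage discs, the largest recoverable entropy in a sparse network is asymptotic to $2A(V)\kappa\ln(1/\kappa)$.

These results are information-theoretic. Estimator (11) is an exhaustive search, and we claim no convergence rate. Recurrent trajectories and spatially correlated shadowing are not treated.

## Appendix A: Proof of Theorems 1 and 2

Sufficiency in both theorems is Proposition 2. The environment of Theorem 3 belongs to both classes. If a model is recoverable for one $\sigma$ and all $\kappa$, letting $\kappa\to0$ in (5) gives $h=0$. This proves Theorem 1.

It remains to show that a straight regular model is not recoverable under monotone laws when $R'>R$. The direction of its line is shift-invariant, hence deterministic by ergodicity. Let $\nu$ be a unit normal to the line, and let $0<\eta\le\min\{1,(R'-R)/2\}$.

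Compare $x_t$ with $\tilde x_t=x_t+\eta\nu$, which has the same velocity process. Then
$$d(\tilde x_t,o_q)^2=d(x_t,o_q)^2+c_q,\qquad c_q=\eta^2+2\eta\langle\nu,x_0-o_q\rangle,$$
and $c_q$ does not depend on $t$. With $\bar\alpha=(\alpha_-+\alpha_+)/2$ and $\sigma_q=\sigma$, define two environments by
$$\mathcal C_q=B(o_q,R+\eta),\qquad f_q(d)=-\bar\alpha\ln d,$$
$$\tilde{\mathcal C}_q=B(o_q+\eta\nu,R+\eta),\qquad\tilde f_q(d)=-\tfrac{\bar\alpha}2\ln(d^2-c_q).$$
A BS farther than $R'$ from the line of $x$ is heard in neither experiment. For such a BS, take $\tilde f_q=f_q$ instead.

Both coverage regions are admissible. For the remaining BSs, $|c_q|\le\eta^2+2\eta R'$. If $\eta$ is small enough, the local exponent
$$-d\,\tilde f_q'(d)=\frac{\bar\alpha d^2}{d^2-c_q}$$
lies in $[\alpha_-,\alpha_+]$ for all $d\ge r_0$, so (2) holds.

With the same $\Phi$, velocities and noise, the two experiments produce identical observations. By the triangle inequality, the two errors of any estimator sum to at least $\eta$ for every $T$. ∎

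## Appendix B: Proof of Theorem 3

Below, $C$ denotes constants with the stated dependence. Write $\mathcal Q=(\mathcal Q_1,\dots,\mathcal Q_T)$, and let $Y$ collect the powers. Let $\mathcal I_T$ be the mutual information between the trajectory and $(\Phi,\mathcal Q,Y)$. Since the trajectory is independent of $\Phi$,
$$\mathcal I_T\le H(\mathcal Q\mid\Phi)+I(x;Y\mid\mathcal Q,\Phi).$$

*1) The powers.* Each observed power has a mean within $\frac{\alpha_-}2\ln(1+R^2/r_0^2)$ of $-\alpha_-\ln r_0$. Mutual information is at most the expected divergence from any reference law. Take independent $\mathcal N(-\alpha_-\ln r_0,\sigma^2)$ variables as the reference. Since $\mathbb E|\mathcal Q_t|=\kappa\pi R^2$, the second term is at most $C\kappa T$.

*2) The connection sets.* Let $n_t=|\mathcal Q_t\setminus\mathcal Q_{t-1}|$ and $e_t=\mathbf 1\{n_t>0\}$. Then
$$p:=\mathbb P(e_t=1)\le\mathbb En_t=\kappa\bar A.$$
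Use a square grid of side $\ell=\kappa^{-1/2}$, with floors taken coordinatewise. Put $b_0=\lfloor x_0/\ell\rfloor$. Set $b_t=\lfloor x_t/\ell\rfloor$ if $e_t=1$, and $b_t=b_{t-1}$ otherwise. The jumps $j_t=b_t-b_{t-1}$ satisfy
$$\sum_{t=1}^T\|j_t\|_1\le\sqrt{2\kappa}\sum_{t=1}^T\|v_t\|+2\sum_{t=1}^Te_t.\tag{12}$$
Because $x_0$ is known,
$$H(\mathcal Q\mid\Phi)\le\sum_{t=1}^T\big[H(e_t)+H(j_t\mid e_t)+H(\mathcal Q_t\mid\mathcal Q_{t-1},e_t,b_t,\Phi)\big].$$

Let $\theta=\min\{1,\sqrt\kappa\}$. Gibbs' inequality with weights proportional to $(1,\theta^2)$ gives
$$H(e_t)\le p\ln^+(1/\kappa)+\kappa.$$
We have $j_t=0$ when $e_t=0$, and $\sum_{i\in\mathbb Z}e^{-\theta|i|}\le3/\theta$. Gibbs' inequality therefore also gives
$$H(j_t\mid e_t)\le p\ln^+(1/\kappa)+2p\ln3+\theta\,\mathbb E\|j_t\|_1.$$
By (12), the last terms sum to at most $C\kappa T$.

If $e_t=0$, then $\mathcal Q_t\subseteq\mathcal Q_{t-1}$. If $e_t=1$, then $\mathcal Q_t$ is a subset of the BSs within distance $R$ of cell $b_t$. There are at most $N_t$ of these, where $N_t$ counts the BSs in $B(x_t,R+\sqrt2\ell)$. The third entropy is thus at most $(\mathbb E|\mathcal Q_{t-1}|+\mathbb E[n_tN_t])\ln2$. The second moments of Poisson counts give
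$$\mathbb E[n_tN_t]=\kappa\bar A\big(1+\kappa\pi(R+\sqrt2\ell)^2\big)\le C\kappa(1+\kappa).$$

Altogether, $\mathcal I_T/T$ is at most the right side of (5).

*3) From localization to entropy.* Fix a function $\psi$ with $K$ values, and $\varepsilon>0$. By inner regularity, its level sets contain compact subsets whose total probability under the law of $v_1$ is at least $1-\varepsilon$. Choose $\delta\in(0,1]$ so that these subsets are more than $4\delta$ apart.

Put $\hat x_0=x_0$, and guess $\psi(v_t)$ from the subset nearest to $\hat x_t-\hat x_{t-1}$. The guess is correct if $v_t$ lies in one of the subsets and both position errors are below $\delta$. Its time-averaged error probability is therefore $\bar p\le\varepsilon+2\mathcal E_T/\delta$.

Fano's inequality and the concavity of the binary entropy $h_2$ yield
$$\frac1TH(\psi(v_1),\dots,\psi(v_T))\le\frac{\mathcal I_T}T+h_2(\bar p)+\bar p\ln K.$$
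Let $T\to\infty$ along a sequence with $\mathcal E_T\to0$, then let $\varepsilon\to0$, and take the supremum over $\psi$. ∎

## Appendix C: Proof of Theorem 4

The upper bound follows from Theorem 3, since $\bar A\le A(V)$.

For the lower bound, we turn the network into an erasure channel and let the trajectory follow a stationary code. Zero-error stationary codes are classical [15]. We use an explicit one so that synchronization can be checked directly. Fix $\varepsilon\in(0,1/4)$, and take $\kappa$ sufficiently small throughout.

*1) Frames.* Let $\bar v=((1-\varepsilon)V,0)$, and put
$$A_\varepsilon=A(\|\bar v\|),\qquad n=\lceil\varepsilon/(\kappa A_\varepsilon)\rceil,\qquad l=\lceil\varepsilon n\rceil,\qquad\mathcal G=4R\mathbb Z^2\cap B(0,\varepsilon Vl).$$
A sequence of offsets $a_i\in\mathcal G$ and a phase $\theta\in\{0,\dots,n-1\}$ define
$$x_t=c+t\bar v+\chi(r)a_i,\qquad t=\theta+in+r,\quad0\le r<n,\tag{13}$$
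where $\chi(r)=\min\{1,r/l,(n-r)/l\}$, and $c$ is chosen to match $x_0$. Every such path has speed at most $V$ and escapes to infinity in both time directions.

Call frame $i$ *heard* if $\mathcal Q_t\ne\emptyset$ in one of its slots with $l\le r\le n-l$. The union of the discs $B(x_t,R)$ over these slots has area at least $(n-2l)A_\varepsilon$. The unions for different frames are disjoint, because $2l(1-2\varepsilon)V>2R$. Frames are therefore heard independently, each with probability at least
$$1-e^{-\kappa(n-2l)A_\varepsilon}\ \longrightarrow\ s:=1-e^{-\varepsilon(1-2\varepsilon)}\qquad(\kappa\to0).$$

Let $K$ be the largest power of two with $2K\le|\mathcal G|$. Then $\ln K=(2+o(1))\ln(1/\kappa)$. Through a fixed injection of $\mathbb F_K\times\{0,1\}$ into $\mathcal G$, let $a_i$ carry a symbol $\zeta_i$ and a marker $\mu_i$.

*2) The code.* Choose a power of two $n_2\ge2/\varepsilon$, and put $n_{j+1}=2n_j$ for $j\ge2$. By the law of large numbers, there is a power of two $n_1$, independent of $\kappa$, with the following property: among $n_1$ frames, the probability that fewer than $k_1=\lceil(1-\varepsilon)sn_1\rceil$ are heard is at most $n_2^{-3}$.

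Let $C_1$ be a Reed–Solomon code over $\mathbb F_K$ of length $n_1$ and dimension $k_1$. For $j\ge2$, let $C_j$ consist of the $n_j$-tuples of words of $C_{j-1}$ that sum to zero. Its length is $N_j=n_1\cdots n_j$, and its rate is at least
$$(1-\varepsilon)s\prod_{i\ge2}(1-1/n_i)\ge(1-\varepsilon)^2s.$$

Call a level-1 block *decodable* if at least $k_1$ of its frames are heard. Call a higher block decodable if at most one of its subblocks is not. The heard symbols determine a decodable block. The probability $\pi_j$ that a level-$j$ block is not decodable satisfies $\pi_j\le(n_j\pi_{j-1})^2/2$. By induction, $\pi_j\le n_{j+1}^{-3}\to0$.

*3) The mobility model.* Call $(\zeta_i,\mu_i)_{i\in\mathbb Z}$ *admissible* if there is a 2-adic integer $\omega$ such that:

- $\mu_i$ is the parity of the 2-adic valuation of $i+\omega$ whenever $i+\omega\ne0$;
- for every $j$, each block of $N_j$ symbols starting at an index $i\equiv-\omega\pmod{N_j}$ belongs to $C_j$.

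These are closed conditions on $(\omega,\zeta,\mu)$. The velocity sequences of (13), over all admissible sequences and all phases, therefore form a subshift $\Omega$ on a finite alphabet.

Every word $\zeta\in C_j$ extends to an admissible sequence. Indeed, take $\omega=0$, iterate $\zeta\mapsto(\zeta,-\zeta,0,\dots,0)$, and put zeros at the negative indices. Distinct words give distinct velocity blocks of length $nN_j$. The topological entropy of $\Omega$ is thus at least
$$\frac{(1-\varepsilon)^2s\ln K}{n}=(2+o(1))(1-\varepsilon)^2\,\frac s\varepsilon\,A_\varepsilon\,\kappa\ln(1/\kappa).\tag{14}$$
Every subshift on a finite alphabet carries an ergodic measure whose entropy equals its topological entropy [16, Ch. 8]. Take this measure as the mobility model. It is regular.

*4) Recovery.* Fix any admissible path (13). For each residue modulo $n$, collect the points $o_q-t\bar v$ with $q\in\mathcal Q_t$, over the slots $t\le T$ in that residue class. The discs $B(x_t,R)$ within one class are disjoint.

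For the class $\theta$, the collected points lie in $B(c,R)$ and almost surely become dense in it. For every other class, they become dense in at least two distinct discs of radius $R$, because $\chi(r)>0$ and both markers occur infinitely often. Eventually, then, $\theta$ is the only class whose collection has diameter at most $2R$. The center $\hat c$ of its smallest enclosing disc converges to $c$.

Once $\|\hat c-c\|<R$, the offset of every heard frame is the grid point nearest to $o_q-t\bar v-\hat c$, where $(q,t)$ is a report that makes the frame heard.

Next, suppose $\omega\bmod2^j$ is known. The indices with $2^j\mid i+\omega$ split into two classes modulo $2^{j+1}$. The marker is constant on one class. On the other, both values occur infinitely often, and almost surely both are eventually heard. This reveals the next bit. Hence each $\omega\bmod N_j$ is eventually estimated correctly.

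For an unheard frame, take its symbol from the lowest-level decodable block that contains it and lies in the observation window, using the estimated alignment. Compute its marker from the estimate of $\omega$. Use arbitrary values when these rules do not apply, and output (13) with the estimated quantities.

For each fixed $j$, the expected fraction of wrong offsets has limit superior at most $\pi_j+1/N_j$. It therefore tends to zero. Together with $\hat c\to c$ and bounded convergence over $\Omega$, this gives $\mathcal E_T\to0$. The decoder uses neither $x_0$ nor the powers.

Finally, let $\varepsilon\to0$ in (14), so that $s/\varepsilon\to1$ and $A_\varepsilon\to A(V)$. ∎

## Appendix D: Proof of Proposition 1

List the distinct positions in order of first visit. Each new position is within $V$ of an earlier one, so they form a growing tree with edges of length at most $V$. The first three positions are at mutual distances at most $2V$ and determine a circle or line $\Gamma$.

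For $k=3$, choose $W$ so that these three positions occur by time $W$.

For $k=2$, some position lies outside $\Gamma$, since the path is unbounded and not contained in a line. Take the first such position. Its parent belongs to a connected subtree of three earlier positions, all on $\Gamma$. This gives four points $p_1,\dots,p_4$, at mutual distances at most $3V$, that lie on no common circle or line. Choose $W$ so that they all occur by time $W$.

Suppose the integral in (9) tends to zero along candidates $z^{(n)}$. It suffices to show that $z_0^{(n)}\to x_0$ along a subsequence. Pass to a subsequence on which $g_I(z^{(n)},o)\to0$ for almost every $o\in O_I$ and every $I\subseteq[0,W]$. If the true positions in $I$ are distinct, then $\lambda_I(x,o)\ne0$ almost everywhere, so
$$u_I(z^{(n)},o)\to u_I(x,o)\quad\text{for almost every }o\in O_I.\tag{15}$$

**Lemma 1.** *Suppose (15) holds, $s,t\in I$, $x_s\ne x_t$, and $O_I$ contains a disc centered at $(x_s+x_t)/2$. Then eventually $z_s^{(n)}\ne z_t^{(n)}$, and their perpendicular bisector converges to that of $x_s$ and $x_t$.*

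*Proof.* By (15), for almost every $o$ in the disc, the sign of $\|z_s^{(n)}-o\|-\|z_t^{(n)}-o\|$ eventually equals the true, nonzero sign. The two points are thus eventually distinct, and the sign is that of $\langle\nu_n,o\rangle-c_n$ for a unit vector $\nu_n$. Both signs occur in the disc, so $c_n$ is bounded. Every limit of these affine functions is nonnegative on one half of the disc and nonpositive on the other. Its zero set is therefore the true bisector. ∎

*1) The case $k=2$.* We compose reflections, as in the recovery of generators from a Voronoi diagram [14].

Fix one visiting time for each $p_i$, and index the candidate points accordingly. Lemma 1 applies to every pair, since $3V/2<R$. Let $\Pi_{ij}$ be the reflection in the bisector of $p_i$ and $p_j$. The corresponding candidate reflection $\Pi_{ij}^{(n)}$ exchanges $z_i^{(n)}$ and $z_j^{(n)}$, and converges to $\Pi_{ij}$.

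For $j=3,4$, the isometry $\Pi_{j1}\Pi_{2j}\Pi_{12}$ reverses orientation and fixes $p_1$, so it is a reflection. Its axis is the normal at $p_1$ to the circle or line through $p_1,p_2,p_j$. For a circle, this is because all three factors fix the center. For a line, it is because all three bisectors are perpendicular to that line.

The curves for $j=3$ and $j=4$ are distinct and share two points, so they are not tangent at $p_1$. The two axes therefore differ, and the product of the two reflections is a nontrivial rotation about $p_1$.

The same product of six candidate reflections fixes $z_1^{(n)}$ and converges to this rotation. Its fixed point is eventually unique and converges to $p_1$. Hence $z_1^{(n)}\to p_1$.

Return to time indices. If $0<\|x_s-x_t\|\le V$, Lemma 1 and reflection show that $z_s^{(n)}\to x_s$ implies $z_t^{(n)}\to x_t$. Such pairs connect all of $[0,W]$, because every slot in a run of equal positions is paired with every slot in an adjacent run. Thus $z_0^{(n)}\to x_0$.

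*2) The case $k=3$.* Let $I$ consist of the first visits to the first three positions. Relabel them $1,2,3$, with label 1 for time 0. Since $2V<R$, the set $O_I$ contains a neighborhood of their convex hull, and Lemma 1 applies to all three pairs.

For $j=2,3$, define the affine functions
$$\Delta_j(o)=\|x_j-o\|^2-\|x_1-o\|^2,$$
and define $\Delta_j^{(n)}$ in the same way from $z^{(n)}$. Divide $(\Delta_2^{(n)},\Delta_3^{(n)})$ by the joint norm of its coefficients. By Lemma 1, every limit has the form $(\theta_2\Delta_2,\theta_3\Delta_3)\ne0$, and its two components agree on the bisector of $x_2$ and $x_3$. That bisector contains a point where $\Delta_2=\Delta_3\ne0$, so $\theta_2=\theta_3\ne0$. Consequently, whenever $\Delta_2(o)\ne0$,
$$r_n:=\frac{\Delta_3^{(n)}(o)}{\Delta_2^{(n)}(o)}\longrightarrow r:=\frac{\Delta_3(o)}{\Delta_2(o)}.$$

For almost every $o$ near $x_1$, we have $\Delta_2(o),\Delta_3(o)>0$ and $r\ne1$, and (15) holds. For such an $o$, put
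$$s=\frac{\Delta_2(o)}{d(x_1,o)^2},\qquad s_n=\frac{\Delta_2^{(n)}(o)}{d(z_1^{(n)},o)^2}.$$
By (15), $s_n>0$ eventually. Taking ratios of coordinate differences in (15) gives
$$\frac{\ln(1+r_ns_n)}{\ln(1+s_n)}\longrightarrow\frac{\ln(1+rs)}{\ln(1+s)}.\tag{16}$$

By concavity, $\ln(1+r_ns_n)/\ln(1+rs_n)$ lies between $1$ and $r_n/r$. We may therefore replace $r_n$ by $r$ in (16).

The function $F(\tau)=\ln(1-r+re^\tau)$ has $F(0)=0$, and on $[0,\infty)$ its second derivative has the sign of $1-r$. Hence $F(\tau)/\tau$ is strictly monotone. Applying this with $\tau=\ln(1+s_n)$, (16) forces $s_n\to s$. Thus
$$\frac{d(z_2^{(n)},o)^2}{d(z_1^{(n)},o)^2}\longrightarrow\frac{d(x_2,o)^2}{d(x_1,o)^2}>1.\tag{17}$$

The candidate bisectors meet a fixed bounded set, so $\|z_2^{(n)}-o\|-\|z_1^{(n)}-o\|$ is bounded. If either point escaped to infinity along a subsequence, the left side of (17) would tend to 1. Both sequences are therefore bounded.

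Any limit $(z_1,z_2)$ satisfies
$$d(z_2,o)^2\,d(x_1,o)^2=d(x_2,o)^2\,d(z_1,o)^2$$
on a set of positive measure, and hence as a polynomial identity in $o$. Each factor is a real quadratic with leading part $\|o\|^2$ and no real zero, so it is irreducible. Since $x_1\ne x_2$, unique factorization gives $z_1=x_1$. ∎

## Appendix E: Proof of Proposition 2

Here $C$ denotes constants that do not depend on $T$ or $n$.

**Lemma 2.** *Let $\|v_t\|\le V$ and $h=0$. For each integer $n\ge2$, there is a function $z^*$ of the trajectory such that $\|z_t^*-x_t\|\le\sqrt2/n$ for all $t\ge0$ and*
$$\limsup_{T\to\infty}\frac{\mathbb EL(z^*)}T\le\frac{3\ln(n+1)}n.$$

*Proof.* Put $m=n^2$ and $b_t=\lfloor mv_t\rfloor$. Set $z_t^*=\lfloor mx_t\rfloor/m$ if $n\mid t$, and $z_t^*=z_{t-1}^*+b_t/m$ otherwise. Each coordinate of $m(x_t-z_t^*)$ is a sum of at most $n$ fractional parts, which gives the error bound.

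The increment $m(z_t^*-z_{t-1}^*)$ equals $b_t$, except that when $n\mid t$ it includes a correction in $\{0,\dots,n\}^2$. Since $h=0$, there is a multiple $N$ of $n$ with
$$H(b_1,\dots,b_N)+\ln2\le\frac Nn\ln(n+1).$$
Consider the law obtained by drawing $(b_1,\dots,b_N)$ from its true distribution and adding independent uniform corrections. Choose a rational distribution $P$ with the same support that is at least half this law at every point.

Let $j$ be the index of the block model $(m,N,z_0^*,P)$. For $T\ge j$, stationarity gives
$$\mathbb EL(z^*)\le j\ln2+\Big\lceil\frac TN\Big\rceil\Big(H(b_1,\dots,b_N)+\ln2+\frac{2N}n\ln(n+1)\Big).$$
The claim follows. ∎

*1) The noise.* Given $\Phi$ and the trajectory, $\Xi(z)$ is a centered Gaussian variable. By (6), its variance is at most $9\sigma^2M$. A union bound using (10) shows that, with probability at least $1-2/T$, we have $|\Xi(z)|\le\rho(z)$ for all $z\in\mathcal Z_T$. On this event, for large $T$, (8) and (11) imply
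$$D(\hat x)+\rho(\hat x)\le D(z^*)+3\rho(z^*).\tag{18}$$

The function $\ln d(\cdot,o)$ is Lipschitz with constant $1/(2r_0)$, so
$$g_I(z^*,o)\le2\|\lambda_I(x,o)-\lambda_I(z^*,o)\|\le\frac{\sqrt6}{nr_0}.$$
By (6), $D(z^*)\le CM/n$. Also, $\mathbb EM\le\kappa\pi R'^2T$. Lemma 2 and the Cauchy–Schwarz inequality now give
$$\limsup_{T\to\infty}\frac1T\,\mathbb E[D(z^*)+3\rho(z^*)]\le C\sqrt{\frac{\ln(n+1)}n}.$$
The left side of (18) does not depend on $n$, and $\rho(z)\ge3\sigma\sqrt{2TL(z)}$. Markov's inequality therefore yields
$$D(\hat x)/T\to0\quad\text{and}\quad L(\hat x)/T\to0\quad\text{in probability}.\tag{19}$$

*2) The BS locations.* Write $G_z=G_z^{[1,T]}$. Every BS in $O_I$ belongs to $\mathcal Q_I$, and $g_I\ge0$. In every environment, it follows that
$$D(z)\ge\alpha_-\sum_qG_z(o_q).$$
For a fixed trajectory and a fixed $z$, the function $G_z$ does not depend on $\Phi$. The Laplace functional of the Poisson process gives
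$$\mathbb E\Big[e^{-\sum_qG_z(o_q)}\,\Big|\,x\Big]=\exp\Big(-\kappa\int(1-e^{-G_z})\Big).$$
Apply Markov's inequality and (10). With probability at least $1-1/T$, every $z\in\mathcal Z_T$ satisfies
$$\kappa\int(1-e^{-G_z})\le\frac{D(z)}{\alpha_-}+L(z)+\ln T.$$
Since $1-e^{-g}\ge\frac12\min\{1,g\}$ for $g\ge0$, (19) implies
$$\frac1T\int\min\{1,G_{\hat x}(o)\}\,do\to0\quad\text{in probability}.\tag{20}$$

*3) The geometry.* The event that $\{x_s:s\ge t\}$ lies on a line increases with $t$ and has a probability independent of $t$. Up to null sets, it is therefore invariant and equal to the event that the whole path lies on a line. If the model is not straight, ergodicity makes this probability zero. In both cases of the proposition, Proposition 1 thus applies almost surely from every starting slot.

Fix $\varepsilon\in(0,1)$. For a window length $W$, let $c_t$ be the infimum (9) for the path started at slot $t$. By translation invariance, it is a fixed function of $v_{t+1},\dots,v_{t+W}$. It is universally measurable, being a partial infimum of a Borel function. Also put
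$$K_t=\#\{s\in\mathbb Z:\|x_s-x_t\|\le2(R+WV)\}.$$
This sequence is stationary, and it is almost surely finite by regularity.

Call $t$ *good* if $c_t\ge c$ and $K_t\le K$. By Proposition 1, we can choose $W$, then $c>0$ and $K<\infty$, so that each slot is good with probability at least $1-\varepsilon$.

For $1\le t\le T-W$, the function $G_z^{[t,t+W]}$ is at most $G_z$ and is supported in $B(x_t,R+WV)$. Any point lies in at most $K$ of these discs with $t$ good. Hence, for every $z$,
$$c\cdot\#\{\text{good }t\le T-W:\|z_t-x_t\|\ge\varepsilon\}\le K\int\min\{1,G_z(o)\}\,do.$$

Take $z=\hat x$. By (20), the fraction of slots that are good and have error at least $\varepsilon$ tends to zero in probability, and hence in expectation. The slots that are not good contribute at most $\varepsilon$ to (4), and so do the slots with error below $\varepsilon$. Thus $\limsup_T\mathcal E_T\le2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

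## References

[1] Z. Xing and J. Chen, "Blind construction of angular power maps in massive MIMO networks," arXiv:2510.07071, 2025.

[2] Z. Xing and J. Chen, "Self-localizing radio mapping via spatially regularized Bayesian trajectory inference," arXiv:2512.13701, 2025.

[3] Z. Xing *et al.*, "Annotation-free indoor radio mapping via physics-informed trajectory inference," arXiv:2605.11037, 2026.

[4] J. O'Leary, B. Moran, W. Li, A. D. Greentree, and A. Kealy, "A cubic Cramér–Rao path-length law for scalar-map localisation," arXiv:2611.36872, 2026.

[5] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, 1967.

[6] H. Furstenberg, Y. Peres, and B. Weiss, "Perfect filtering and double disjointness," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 31, pp. 453–465, 1995.

[7] N. Lev, R. Peled, and Y. Peres, "Separating signal from noise," *Proc. London Math. Soc.*, vol. 110, 2015.

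[8] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, vol. 48, 2020.

[9] Y. Rachlin, R. Negi, and P. Khosla, "The sensing capacity of sensor networks," arXiv:0901.2094, 2009.

[10] M. K. Banavar, S. Wickramasinghe, M. Achalla, and J. Sun, "Ordinal UNLOC: Target localization with noisy and incomplete distance measures," arXiv:2105.02671, 2021.

[11] E. Arias-Castro, C. Berenfeld, and D. Kane, "Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding," arXiv:2310.00211, 2023.

[12] C. Cavanagh and R. P. Sherman, "Rank estimators for monotonic index models," *J. Econometrics*, vol. 84, 1998.

[13] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[14] P. F. Ash and E. D. Bolker, "Recognizing Dirichlet tessellations," *Geom. Dedicata*, vol. 19, 1985.

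[15] R. M. Gray, D. S. Ornstein, and R. L. Dobrushin, "Block synchronization, sliding-block coding, invulnerable sources and zero error codes for discrete noisy channels," *Ann. Probab.*, vol. 8, pp. 639–674, 1980.

[16] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.
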